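# Persistent Excitation Guarantees Online Learning With $C^1$-Universal Kernels Exactly for Targets in the RKHS

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine which continuous regression functions the online regularized learning algorithm in a reproducing kernel Hilbert space (RKHS) learns from all persistently exciting streams of independent inputs. The kernel is any $C^2$ kernel on a cube whose RKHS is dense in $C^1$, and the gain and regularization satisfy the conditions of Zhang and Li. The answer is exactly the RKHS. For every other continuous target there is a stream whose marginals converge in total variation to a distribution $\rho$ of full support, and on which the iterates are almost surely *dense* in $L^2(\rho)$. For the Gaussian kernel this happens even when the target is the constant 1. We also show that the drift condition of Zhang and Li restores $L^2$ consistency for Hölder targets, and that neither $\rho$ nor the rate of the drift in the counterexample can be fixed independently of the target.**

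## I. Introduction

Kernel methods can learn functions that lie outside their hypothesis space. With independent and identically distributed (i.i.d.) data, online gradient methods are consistent in $L^2$ for targets that the RKHS merely approximates ([3]-[4]). This matters because an RKHS can be very small. That of the Gaussian kernel on a cube contains no nonzero constant ([5, Corollary 4.44]).

Less is known for non-stationary data. Smale and Zhou [6] analyzed the online regularized algorithm when the marginal distributions converge exponentially. Hu and Zhou [7] allowed polynomial convergence, and covered targets outside the RKHS through an assumption on the approximation error. Zhang and Li [1] replaced convergence of the marginals by persistence of excitation together with a drift bound $\mathcal O(a(k)\lambda^2(k))$, where $a(k)$ is the gain and $\lambda(k)$ is the regularization parameter. Chen, Li and Zhang [2] developed this approach further. Both [1] and [2] assume that the target is in the RKHS and that the data or the regularization path vary slowly. For batch methods, consistency with non-i.i.d. data is studied in [8], and misspecification under a single covariate shift in [9]-[10]. In adaptive control, bursts of the error are classically attributed to a lack of excitation ([11]).

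In this paper we ask how far these two hypotheses of [1] can be relaxed. We consider independent inputs whose marginals, summed over windows of fixed length, dominate a measure of full support. The kernel is a $C^2$ kernel on a cube that is *$C^1$-universal*, meaning that its RKHS is dense in $C^1$. Short arguments show that either hypothesis can be dropped alone: targets in the RKHS need no drift bound, and under the drift bound Hölder targets are learned in $L^2$.

Our main result is that once the drift bound is dropped, or only relaxed to $o(a(k))$, *not one continuous function can be added to the RKHS*. For any other continuous target, a vanishing perturbation of a suitable i.i.d. stream makes the algorithm approach every function in $L^2$ infinitely often. Only the input distributions are perturbed, and the labels always follow the model. To our knowledge, no such converse to [1]-[2] has been published.

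The difficulty is that the target is arbitrary. It may be analytic, and the norms of its interpolants may diverge arbitrarily slowly. We therefore prove a controllability theorem for kernel interpolation: products of interpolation projections can rotate an error into any direction of a subspace of finite codimension, with almost no loss of norm. A target outside the RKHS supplies errors of arbitrarily large norm, which can then be moved to where the data are.

The controllability proof uses several known ideas. Steering a vector by nearby projections appears in [12], and underlies the divergent products of projections of Paszkiewicz [13] and Kopecká and Müller [14]. The limiting motion is Kato's transport [15], and generating a group by loops is the principle of holonomic computation [16]. Our argument with reflections is a version of one by Skorik and Zaidenberg [17]. The new point is that the projections given by point evaluations of a prescribed kernel already suffice.

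Notation and symbols: $\mathscr X=[0,1]^d$, and $\mathscr X^\circ$ is its interior. The inner product and norm of the RKHS are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $(g\otimes h)f=\langle f,h\rangle g$. For a measure $\mu$, $|\mu|$ is its total variation norm and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. The probability measures on $\mathscr X$ form a compact metrizable space under weak convergence. A subset is *residual* if it contains a countable intersection of dense open sets.

## II. Online Regularized Learning in RKHS

### A. Reproducing Kernel Hilbert Space

Let $K$ be a Mercer kernel on $\mathscr X$ with RKHS $\mathscr H_K$. Put $K_x=K(x,\cdot)$, $\kappa=\max_x\|K_x\|$ and $\Sigma_\mu=\int K_x\otimes K_x\,d\mu(x)$.

*Assumption 1:* $K\in C^2(\mathscr X\times\mathscr X)$, and $\mathscr H_K$ is dense in $C^1(\mathscr X)$.

The first part is Assumption 3 of [1]. It implies that $x\mapsto K_x$ is Lipschitz, and continuously differentiable on $\mathscr X^\circ$ with $\partial_lf(x)=\langle f,\partial_lK_x\rangle$ ([5, Lemma 4.34]). The second part implies that the vectors $K_x,\partial_1K_x,\dots,\partial_dK_x$, taken at finitely many distinct points, are linearly independent. Assumption 1 holds for Gaussian kernels, inverse multiquadrics, and Matérn kernels of smoothness $\nu>1$, since their spaces contain the restrictions of all band-limited $L^2$ functions.

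All finite sets below are subsets of $\mathscr X^\circ$. For a finite set $S$ and $e\in C(\mathscr X)$, let $I_Se$ be the element of $\operatorname{span}\{K_x:x\in S\}$ that agrees with $e$ on $S$, and put
$$Q_Se=e-I_Se .$$
On $\mathscr H_K$, $Q_S$ is the orthogonal projection onto $\mathscr H_S=\{f\in\mathscr H_K:f|_S=0\}$. If the sets $S_n$ increase and have dense union, then $\|I_{S_n}e\|$ is nondecreasing, and weak compactness gives
$$e\notin\mathscr H_K\iff\|I_{S_n}e\|\to\infty. \tag{1}$$

*Definition 1:* For a finite set $P$, a *$P$-product* is a finite product of operators $Q_S$ with $S\supset P$.

### B. Problem Formulation

The observations are $y(k)=f^\star(x(k))+v(k)$, $k\ge0$, where $f^\star\in C(\mathscr X)$ need not belong to $\mathscr H_K$. Let $\rho_k$ be the law of $x(k)$, and let $\mathcal F(k)=\sigma(x(i),v(i),i\le k)$.

*Assumption 2:* The inputs $x(k)$ are independent. The noise $\{v(k),\mathcal F(k)\}$ is a martingale difference sequence independent of the inputs, with $\mathbb E[v^2(k)|\mathcal F(k-1)]\le\beta$ for a constant $\beta$.

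### C. The Algorithm and Its Mean

Starting from a deterministic $f_0\in\mathscr H_K$, the algorithm is
$$f_{k+1}=f_k-a(k)\big((f_k(x(k))-y(k))K_{x(k)}+\lambda(k)f_k\big). \tag{2}$$
The following condition combines Conditions 1-2 of [1].

*Condition 1:* The sequences $a(k)$ and $\lambda(k)$ are positive and decrease to zero, $\sum_ka(k)\lambda(k)=\infty$, and $a(k)=o(\lambda(k))$.

By Assumption 2, the mean $m_k=\mathbb E[f_k]$ satisfies
$$m_{k+1}=m_k-a(k)\Big(\int(m_k-f^\star)(x)K_x\,d\rho_k(x)+\lambda(k)m_k\Big). \tag{3}$$
This is a gradient step for
$$J_k(f)=\|f-f^\star\|_{\rho_k}^2+\lambda(k)\|f\|^2,$$
whose minimizer $f_\lambda(k)$ is the regularization path of [1].

## III. Main Results

Assumptions 1-2 and Condition 1 are in force throughout. We use the excitation condition given in [2] for independent data.

*Condition 2 (persistence of excitation):* There are an integer $h\ge0$ and a finite measure $\gamma$ of full support such that $\sum_{j=k}^{k+h}\rho_j\ge\gamma$ for all $k$.

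*Remark 1:* Since $\Sigma_\gamma$ is injective, Condition 2 implies the eigenvalue-wise condition of [1]. It also excludes a common null space of the covariance operators, which bounds on the ordered eigenvalues alone do not. The dependence coefficient $\varphi(k)$ of [1] is zero for independent inputs.

The key step is the following lemma, which concerns only the kernel.

*Lemma 1:* Let $P$ be finite, and let $S_0$ consist of $P$ and two points from each connected component of $\mathscr X^\circ\setminus P$. If $f,g\in\mathscr H_{S_0}$ and $\|f\|=\|g\|$, then for every $\eta>0$ there is a $P$-product $\Pi$ with $\|\Pi f-g\|<\eta$.

*Theorem 1:* Let $f^\star\in C(\mathscr X)$.

(i) If $f^\star\in\mathscr H_K$, then $\mathbb E\|f_k-f^\star\|^2\to0$ for every stream satisfying Condition 2.

(ii) If $f^\star\notin\mathscr H_K$, there is a residual set of probability measures $\rho$, all of full support and without atoms, with the following property. There are input laws satisfying
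$$\rho_k\ge(1-\varepsilon_k)\rho,\qquad \tfrac12\ge\varepsilon_k\to0,\qquad|\rho_{k+1}-\rho_k|=o(a(k)), \tag{4}$$
for which, almost surely, every element of $L^2(\rho)$ is a limit point of $\{f_k\}$. Moreover,
$$\limsup_{k\to\infty}\mathbb E\|f_k-f^\star\|_\rho^2=\infty .$$

*Remark 2:* The streams in (ii) satisfy Condition 2 with $h=0$ and $\gamma=\rho/2$, and $|\rho_k-\rho|\to0$. Their laws are deterministic and do not depend on the noise, which may be zero. The regularization path remains consistent, since $\|f_\lambda(k)-f^\star\|_\rho^2\le2\min J_k\to0$. It is the tracking of this path that fails.

Since the Gaussian RKHS contains no nonzero constant, we obtain the following example.

*Corollary 1:* For the Gaussian kernel, there is a stream satisfying (4), with $\rho$ of full support and every label equal to 1, on which $\{f_k\}$ is almost surely dense in $L^2(\rho)$.

Thus the drift condition (E) of [1], which is not needed in Theorem 1(i), has another role. It protects the algorithm against misspecification.

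*Theorem 2:* Let $0\le s\le1$, and let $f^\star$ belong to the Hölder space $C^s(\mathscr X)$. If

(E) $\quad\|\rho_{k+1}-\rho_k\|_{(C^s(\mathscr X))^*}=\mathcal O(a(k)\lambda^2(k))$,

then $\mathbb E\|f_k-f^\star\|_{\rho_k}^2\to0$. If Condition 2 also holds, then $\mathbb E\|f_k-f^\star\|_\gamma^2\to0$.

In Theorem 1(ii), the measure $\rho$ and the rate hidden in $o(a(k))$ depend on the target. Both dependences are unavoidable.

*Theorem 3:* Fix the kernel and the sequences $a(k),\lambda(k)$.

(a) For every $h$ and every $\gamma$ of full support, there is $f^\star\in C(\mathscr X)\setminus\mathscr H_K$ such that $\mathbb E\|f_k-f^\star\|_\infty^2\to0$ for all streams satisfying Condition 2 with these $h,\gamma$.

(b) For every positive sequence $\theta_k\to0$, there is $f^\star\in C(\mathscr X)\setminus\mathscr H_K$ such that $\mathbb E\|f_k-f^\star\|_{\rho_k}^2\to0$ for all streams with $|\rho_{k+1}-\rho_k|\le\theta_ka(k)$.

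*Remark 3:* We do not claim that $\rho$ in Theorem 1(ii) has a density. By Theorem 3(a), no single measure, including Lebesgue measure, can serve for all targets. The construction is qualitative and gives no bound on when the bursts occur.

## IV. Proofs of Main Results

Write $a_k=a(k)$ and $\lambda_k=\lambda(k)$. Discarding finitely many steps changes only the initial values of the recursions below, so we assume $a_k(\kappa^2+\lambda_k)\le1/4$ for all $k$. Then
$$\|I-a_k(\Sigma_{\rho_k}+\lambda_kI)\|\le1-a_k\lambda_k,$$
and (3) forgets its initial value.

We repeatedly use a standard fact about nonnegative sequences. If $z_{k+1}\le(1-\alpha_k)z_k+\alpha_kb_k+c_k$, where $\alpha_k\le1$, $\sum\alpha_k=\infty$ and $\sum c_k<\infty$, then $\limsup z_k\le\limsup b_k$.

The first auxiliary lemma reduces all three theorems to statements about $m_k$.

*Lemma 2:* For every $f^\star\in C(\mathscr X)$, all input laws and all $g\in\mathscr H_K$,
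$$\tfrac12J_k(m_k)\le J_k(m_{k+1})\le(1-a_k\lambda_k)J_k(m_k)+a_k\lambda_k\min J_k, \tag{5}$$
$$\|m_{k+1}-g\|^2\le(1-a_k\lambda_k)\|m_k-g\|^2+a_k\big(J_k(g)-J_k(m_{k+1})\big). \tag{6}$$
Moreover, $\mathbb E\|f_k-m_k\|^2\to0$.

*Proof.* Put $A=\Sigma_{\rho_k}+\lambda_kI$. We have $J_k(f)=\min J_k+\|A^{1/2}(f-f_\lambda(k))\|^2$ and $m_{k+1}-f_\lambda(k)=(I-a_kA)(m_k-f_\lambda(k))$. The spectrum of $I-a_kA$ lies in $[3/4,1-a_k\lambda_k]$, which gives (5).

With $G=A(m_k-f_\lambda(k))$,
$$2\langle G,g-m_k\rangle\le J_k(g)-J_k(m_k)-\lambda_k\|g-m_k\|^2,\qquad a_k\|G\|^2\le J_k(m_k)-J_k(m_{k+1}).$$
Expanding $\|m_k-a_kG-g\|^2$ gives (6).

Let $s_k=\mathbb E\|f_k-m_k\|^2$. The difference $f_{k+1}-m_{k+1}$ equals $(I-a_kA)(f_k-m_k)$ minus $a_k$ times the conditionally centered version of $(f_k(x(k))-y(k))K_{x(k)}$. Hence
$$s_{k+1}\le(1-a_k\lambda_k)^2s_k+a_k^2\kappa^2\big(J_k(m_k)+\kappa^2s_k+\beta\big).$$
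Bound $J_k(m_k)$ by $2J_k(m_{k+1})$ and apply (6) with $g=0$. Since $a_k$ decreases and $a_k=o(\lambda_k)$, the quantity $z_k=s_k+2\kappa^2a_k\|m_k\|^2$ satisfies, for large $k$,
$$z_{k+1}\le(1-a_k\lambda_k)z_k+a_k^2\kappa^2\big(\beta+2\|f^\star\|_\infty^2\big).$$
Thus $z_k\to0$. ∎

**Proof of Lemma 1.** Define
$$p(\phi)=\inf_\Pi\|\Pi\phi-g\|,$$
where $\Pi$ ranges over all $P$-products, including the identity. This function is 1-Lipschitz, $p(g)=0$, and
$$p(Q_S\phi)\ge p(\phi)\qquad(S\supset P). \tag{7}$$
It suffices to show that $p$ is invariant under every orthogonal reflection of $E=\mathscr H_{S_0}$ in a hyperplane, since such a reflection exchanges $f$ and $g$ when $f\ne g$.

Fix a component $U$ of $\mathscr X^\circ\setminus P$. Let $y^0$ be the pair of points of $S_0$ in $U$, and put $T=S_0\setminus U$. For a pair $y=(y_1,y_2)$ of distinct points of $U$, write $Q(y)=Q_{T\cup\{y_1,y_2\}}$, and let $E(y)$ be its range in $\mathscr H_K$. The Gram matrix formula for a projection shows that $Q(y)$ is $C^1$ in operator norm.

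Let $L_i\in E(y)^\perp$ equal 1 at $y_i$ and 0 at the other points of $T\cup\{y_1,y_2\}$. Put $u_{il}=Q(y)\partial_lK_{y_i}$. These $2d$ vectors depend continuously on $y$ and are linearly independent by Assumption 1.

*Step 1: transport preserves $p$.* Along a piecewise $C^1$ path $y(t)$, let
$$W'=(Q'Q-QQ')W,\qquad W(0)=I.$$
The generator is skew-adjoint, so $W$ is orthogonal. The identities $Q'=Q'Q+QQ'$ and $QQ'Q=0$ give $(W^*QW)'=0$. Hence $W(t)$ maps $E(y(0))$ onto $E(y(t))$. For $\phi\in E(y(0))$, the vector $\phi(t)=W(t)\phi$ satisfies
$$\phi'=Q'\phi=-\sum_{i,l}y_{il}'\langle\phi,u_{il}\rangle L_i . \tag{8}$$
The last equality comes from differentiating $Q(\tilde y)\psi=\psi-\sum_i\psi(\tilde y_i)L_i(\tilde y)$ at $\tilde y=y$, for fixed $\psi\in E(y)$.

Away from the corners of the path, $\phi(t+\tau)=Q(y(t+\tau))\phi(t)+o(|\tau|)$. By (7), $p(\phi(t+\tau))\ge p(\phi(t))-o(|\tau|)$ for both signs of $\tau$. The Lipschitz function $p(\phi(t))$ therefore has derivative zero almost everywhere, and is constant.

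*Step 2: small loops produce rotations.* Call $y$ *good* if $\langle L_1,L_2\rangle\ne0$. The pair $L_1,L_2$ is the basis dual to $Q_TK_{y_1},Q_TK_{y_2}$ in their span, so the two Gram matrices are inverse to each other. Thus $y$ is good exactly when $\langle Q_TK_{y_1},Q_TK_{y_2}\rangle\ne0$. This holds whenever $y_2$ is close enough to $y_1$, uniformly for $y_1$ in a compact subset of $U$.

Fix a good $y$ and indices $l_1,l_2$, and write $u_i=u_{il_i}$. We claim that $p$, restricted to $E(y)$, is invariant under the rotations of the plane $\operatorname{span}\{u_1,u_2\}$ that fix its orthogonal complement.

For $w=(w^1,w^2)$ and small $\tau$, move $y_i$ by $\tau w^i$ in coordinate $l_i$. A function $\phi\in E(y)$ takes the value $\tau w^i\langle\phi,u_i\rangle+o(\tau)\|\phi\|$ at the moved point. Interpolation from $E(y)^\perp$ at the new points is still uniquely solvable and depends continuously on them. So the new subspace is the graph of an operator $B:E(y)\to E(y)^\perp$, where
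$$B=-\tau D(w)+o(\tau),\qquad D(w)=w^1L_1\otimes u_1+w^2L_2\otimes u_2 .$$
The orthogonal projection of $\phi+B\phi$ onto the graph of another such operator $\tilde B$ has $E(y)$-component
$$(I+\tilde B^*\tilde B)^{-1}(I+\tilde B^*B)\phi=\phi-\tilde B^*(\tilde B-B)\phi+\mathcal O(\tau^4)\|\phi\| .$$

Let $0=w_0,w_1,\dots,w_n=0$ run counterclockwise around the boundary of the unit square. The corresponding product of projections acts on $E(y)$ as
$$I-\tau^2\Omega_n+o(\tau^2),\qquad\Omega_n=\sum_{j=1}^nD(w_j)^*D(w_j-w_{j-1}).$$
For $t\ge0$, its $\lfloor t/\tau^2\rfloor$-th power tends in norm to $\exp(-t\Omega_n)$ as $\tau\to0$. As the subdivision is refined,
$$\Omega_n\to\Omega=\sum_{i,j=1}^2\Big(\oint w^i\,dw^j\Big)\langle L_i,L_j\rangle\,u_i\otimes u_j=\langle L_1,L_2\rangle(u_1\otimes u_2-u_2\otimes u_1).$$
By (7) and continuity, $p(\exp(-t\Omega)\phi)\ge p(\phi)$ for all $t\ge0$. Since $\Omega\ne0$, these exponentials form the whole rotation group of the plane. A group contains inverses, so equality holds and the claim follows.

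*Step 3: reflections.* Call a unit vector $u\in E$ a *mirror* if $p$ is invariant on $E$ under $I-2u\otimes u$. The set of mirrors is closed. Call a subspace of $E$ *round* if it has dimension at least two and all its unit vectors are mirrors. A plane whose rotations preserve $p$ is round, because a reflection of the plane acts on each individual vector as some rotation does. By Zorn's lemma, every round subspace lies in a maximal one, which is closed.

Let $V$ be maximal round and let $u$ be a mirror. We claim that $u\in V$ or $u\perp V$. Suppose not. Each unit vector of $V$ lies on a great circle of $V$ whose plane contains the nonzero projection of $u$ onto $V$. On this circle, all but countably many $v$ make an angle with $u$ that is an irrational multiple of $\pi$. For such $v$, the product of the two reflections generates a dense group of rotations of $\operatorname{span}\{u,v\}$, so this plane is round. By closedness, $V+\mathbb Ru$ is round, contradicting maximality.

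Consequently, *a connected set of mirrors that meets $V$ lies in $V$.*

*Step 4: the whole space is round.* Starting from $y^0$, move $y_2$ along a fixed polygonal path in $U\setminus\{y_1\}$ until it is close to $y_1$. We reach a good pair $y^1$ that stays good when $y_2$ moves straight toward $y_1$. Given $x\in U$, continue the path by shrinking the pair sufficiently and then translating it along a polygonal path in $U$ until $y_1=x$. All pairs from $y^1$ onward are good.

By Steps 1-2, at each of these pairs all the planes $W^{-1}\operatorname{span}\{u_{1l},u_{2l'}\}$ are round. Let $V_U$ be a maximal round subspace containing one of the planes at $y^1$. It does not depend on $x$. The planes at $y^1$ are linked by common vectors, and each $W^{-1}u_{il}$ is nonzero and continuous along the path. By Step 3, every $W^{-1}u_{il}$ lies in $V_U$ from $y^1$ onward.

Let $\phi\in E$ be orthogonal to $V_U$, and let $\phi^1$ be its transport to $y^1$. By (8), the transport is constant after $y^1$, so $\phi^1(x)=0$. As $x$ was arbitrary, $\phi^1$ vanishes on $U$. It then belongs to every $E(y)$ and is a constant solution of the transport equation along the entire path. By uniqueness $\phi=\phi^1$. We have proved
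$$\phi\in E,\quad\phi\perp V_U\quad\Longrightarrow\quad\phi|_U=0. \tag{9}$$

If $d\ge2$, then $U$ is dense in $\mathscr X$, so $V_U=E$. If $d=1$, let $U,U'$ be adjacent components with common endpoint $x\in P$. By (9), every $\phi\in E$ orthogonal to $V_U$ has $\partial_1\phi(x)=0$. Hence the nonzero vector $Q_{S_0}\partial_1K_x$ lies in $V_U$, and likewise in $V_{U'}$. Step 3 gives $V_U=V_{U'}$. All these subspaces therefore coincide, and by (9) they equal $E$. ∎

The next lemma is where a target outside the RKHS is used.

*Lemma 3:* Let $e\in C(\mathscr X)\setminus\mathscr H_K$, let $Z$ be finite, and let $z\in\mathscr X^\circ\setminus Z$. There are $Z$-products $\Pi$ with $(\Pi e)|_Z=0$ and $|(\Pi e)(z)|$ arbitrarily large.

*Proof.* Choose $S_0\supset Z$ as in Lemma 1 with $z\notin S_0$, and increasing finite sets $S_n\supset S_0$ with dense union. The functions
$$h_n=Q_{S_0}e-Q_{S_n}e=I_{S_n}e-I_{S_0}e$$
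belong to $\mathscr H_{S_0}$, and $\|h_n\|\to\infty$ by (1). The unit vector $u=Q_{S_0}K_z/\|Q_{S_0}K_z\|$ has $u(z)>0$. Lemma 1 gives $Z$-products $\Pi_n$ such that $\Pi_nh_n$ is within distance 1 of $\|h_n\|u$. Therefore
$$(\Pi_nQ_{S_0}e)(z)-(\Pi_nQ_{S_n}e)(z)\to\infty .$$
One of the two terms is unbounded, and both functions vanish on $Z$. ∎

We now pass from projections to input distributions. An *$\varepsilon$-control* is a path $\omega_t$, $0\le t\le t^*$, of nonnegative measures on a fixed finite set, such that
$$\omega_0=\omega_{t^*}=0,\qquad|\omega_t|\le\varepsilon,\qquad|\omega_t-\omega_{t'}|\le\varepsilon|t-t'|.$$
Given a probability measure $\rho$, it defines the following linear equation in $C(\mathscr X)$:
$$\dot e_t=-\int e_t(x)K_x\,d\mu_t(x),\qquad\mu_t=(1-|\omega_t|)\rho+\omega_t . \tag{10}$$

*Lemma 4:* Let $\rho$ have finite support $P\subset\mathscr X^\circ$, and let $e_0\in C(\mathscr X)\setminus\mathscr H_K$. For every $\xi\in\mathbb R^P$ and $\varepsilon\in(0,1)$, some $\varepsilon$-control gives $\max_P|e_{t^*}-\xi|<\varepsilon$.

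*Proof.* Let $S\supset P$. Take $\omega_t$ uniform on $S$, with mass that rises slowly to $\varepsilon$, stays there for a long time, and returns slowly to zero. For any initial value $e$, the part $Q_Se$ is stationary under (10). The part $I_Se$ stays in $\operatorname{span}\{K_x:x\in S\}$, never increases in norm, and decays exponentially while the mass is $\varepsilon$. So the solution operators approximate $Q_S$ in the operator norm of $C(\mathscr X)$.

Controls can be concatenated. It therefore suffices to reach $\xi$ approximately by a $P$-product followed by one control. We may assume $\xi\ne0$.

Choose $S_0\supset P$ as in Lemma 1. Choose distinct points $z_i\notin S_0$, one near each point of $P$, so that the square matrix $(K(x,z_i))_{x\in P,\,i}$ is invertible. There is then a nonzero $g\in\mathscr H_{S_0}$ with
$$-\sum_ig(z_i)K_{z_i}=\xi\quad\text{on }P.$$
Fix a further point $z\notin S_0\cup\{z_i\}$, and put
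$$L=Q_{S_0}K_z/\|Q_{S_0}K_z\|^2,\qquad c=\|g\|/\|L\|.$$

Let $\eta\in(0,1)$. Lemma 1 gives $P$-products $\Pi_\pm$ such that $g_\pm=\Pi_\pm(\mp cL)$ satisfy $\|g_\pm-g\|<\eta$. Both $g_\pm$ vanish on $P$. Since $Q_S$ depends continuously on the points of $S$, we can arrange that no set occurring in $\Pi_\pm$ contains $z$. Let $Z$ be the union of these sets, $S_0$ and $\{z_i\}$.

By Lemma 3, some $Z$-product takes $e_0$ to a function $\tilde e$ with $\tilde e|_Z=0$ and $\tilde e(z)=\pm cN$, where $N>0$ is arbitrarily large. We use this sign from now on. Since $Q_{S_0\cup\{z\}}\tilde e=\tilde e\mp cNL$, and every factor of $\Pi_\pm$ fixes $\tilde e$,
$$\Pi_\pm Q_{S_0\cup\{z\}}\tilde e=\tilde e+Ng_\pm .$$

From this state apply $\omega_t=N^{-1}\chi(t)\sum_i\delta_{z_i}$ on $[0,\eta]$, where $\chi\ge0$ is Lipschitz, vanishes at both ends and has integral 1. For large $N$ this is an $\varepsilon$-control. The solution is $\tilde e+Ng_\pm+r_t$, where $r_0=0$ and
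$$\dot r_t=-\Sigma_{\mu_t}r_t-\chi(t)b,\qquad b=\sum_ig_\pm(z_i)K_{z_i}.$$
Positivity of $\Sigma_{\mu_t}$ gives $\|r_t\|\le\|b\|$, and hence $\|r_\eta+b\|\le\kappa^2\eta\|b\|$. On $P$ the final state equals $r_\eta$, which is $\xi+\mathcal O(\eta)$ with a constant independent of $N$ and $\eta$. It remains to take $\eta$ small. ∎

**Proof of Theorem 1.** *(i)* Put $z_k=\|m_k-f^\star\|^2$. By (6) with $g=f^\star$,
$$z_{j+1}\le z_j-a_j\lambda_j\big(z_j+\|m_{j+1}\|^2-\|f^\star\|^2\big)-a_j\|m_{j+1}-f^\star\|_{\rho_j}^2 . \tag{11}$$
Thus $z_j\le\max\{z_0,\|f^\star\|^2\}$, and $\|m_{j+1}-m_j\|=\mathcal O(a_j)$.

Let $H=h+1$, $a=a_{k+H}$ and $\lambda=\lambda_{k+H}$. Sum (11) over $k\le j<k+H$, using Condition 2 and the bound $\|m_{j+1}-f^\star\|_{\rho_j}^2\ge\frac12\|m_k-f^\star\|_{\rho_j}^2-\mathcal O(a_k^2)$. Since $a_k^2\lambda_k+a_k^3=o(a_k\lambda_k)$, we obtain
$$z_{k+H}\le(1-Ha\lambda)z_k+Ha\lambda\,\Delta(\lambda)+o(a\lambda)+\mathcal O(a_k\lambda_k-a\lambda),$$
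where
$$\Delta(\lambda)=\sup_{f\in\mathscr H_K}\Big\{\|f^\star\|^2-\|f\|^2-\frac{\|f-f^\star\|_\gamma^2}{2H\lambda}\Big\}=\Big\langle f^\star,\Big(I+\frac{\Sigma_\gamma}{2H\lambda}\Big)^{-1}f^\star\Big\rangle .$$
As $\Sigma_\gamma$ is injective, $\Delta(\lambda)\to0$ as $\lambda\to0$. Over consecutive blocks the last error term telescopes, while the sum of $a\lambda$ diverges. Hence $z_k\to0$, uniformly over streams with given $h$, $\gamma$ and $m_0$. Lemma 2 completes (i).

*(ii)* Let $\{g_i\}$ be dense in $C(\mathscr X)$. For $n\ge2$, an *$n$-pulse* with end time $k^*>n$ is a sequence of nonnegative measures $\omega(k)$ that vanish for $k\le n$ and for $k\ge k^*$, and satisfy
$$|\omega(k)|\le1/n,\qquad|\omega(k+1)-\omega(k)|\le a_k/n .$$
Applied to $\rho$, it gives the laws $\rho_k=(1-|\omega(k)|)\rho+\omega(k)$. Let $\mathcal G_{n,i}$ be the set of $\rho$ for which some $n$-pulse gives $\|m_{k^*}-g_i\|_\rho<1/n$.

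The set $\mathcal G_{n,i}$ is open. Indeed, $\rho\mapsto\int F\,d\rho$ is norm-continuous for each continuous $F:\mathscr X\to\mathscr H_K$. For a fixed pulse, induction in (3) shows that $m_{k^*}$, and hence $\|m_{k^*}-g_i\|_\rho$, is continuous in $\rho$.

To prove density, we show that $\mathcal G_{n,i}$ contains every $\rho$ with finite support $P\subset\mathscr X^\circ$. Without a pulse, the means satisfy
$$m_{k+1}-I_Pf^\star=\big(I-a_k(\Sigma_\rho+\lambda_kI)\big)(m_k-I_Pf^\star)-a_k\lambda_kI_Pf^\star .$$
The component in $\mathscr H_P$ is multiplied by $1-a_k\lambda_k$ at each step. On the finite-dimensional complement, $\Sigma_\rho$ is positive definite and the forcing is $o(a_k)$. Hence $m_k\to I_Pf^\star$.

Apply Lemma 4 with $e_0=I_Pf^\star-f^\star$, $\xi=(g_i-f^\star)|_P$ and $\varepsilon=1/n$. For $k_0>n$, put $t_k=\sum_{j=k_0}^{k-1}a_j$, and let $k^*$ be the first index with $t_k\ge t^*$. Set $\omega(k)=\omega_{t_k}$ for $k_0\le k<k^*$, and $\omega(k)=0$ otherwise. This is an $n$-pulse.

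On $[k_0,k^*]$, (3) is the Euler scheme for the equation satisfied by $e_t+f^\star\in\mathscr H_K$, with the additional term $-a_k\lambda_km_k$. That equation is affine, has coefficients Lipschitz in time, and is considered on a fixed interval. As $k_0\to\infty$, the step sizes, the parameters $\lambda_k$ and the initial error all tend to zero. The discrete Gronwall inequality gives $m_{k^*}\to e_{t^*}+f^\star$. Thus $\rho\in\mathcal G_{n,i}$.

Measures of full support without atoms form a residual set. Indeed, those charging a given nonempty open set form a dense open set, and those with an atom of mass at least $1/n$ form a closed nowhere dense set. Intersect this residual set with all the $\mathcal G_{n,i}$, and let $\rho$ belong to the intersection.

Let $i_1,i_2,\dots$ contain each index infinitely often. We add pulses one at a time. Suppose the first $j-1$ pulses have ended by time $\ell$. For $n>\max\{\ell,j\}$, append an $n$-pulse witnessing $\rho\in\mathcal G_{n,i_j}$, with end time $k_j$. Compare the resulting mean with the mean under this last pulse alone. Their difference at time $\ell$ does not depend on $n$, and afterwards it contracts by $1-a_k\lambda_k$ at each step. For sufficiently large $n$, therefore,
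$$\|m_{k_j}-g_{i_j}\|_\rho<2/j .$$
Later pulses do not change $m_{k_j}$, and the resulting laws satisfy (4).

By Lemma 2, for each $i$ a subsequence of $f_k$ converges to $g_i$ in mean square in $L^2(\rho)$, and a further subsequence converges almost surely. Since $\{g_i\}$ is countable and dense in $L^2(\rho)$, the assertion about limit points follows. Finally, $\mathbb E\|f_k-f^\star\|_\rho^2\ge\|m_k-f^\star\|_\rho^2$, and the right side is unbounded. ∎

**Proof of Theorem 2.** Multiply (6) by $\lambda_k$ and use $\lambda_{k+1}\le\lambda_k$. For every $g\in\mathscr H_K$, both $\lambda_k\|m_k-g\|^2$ and $\lambda_k\|m_{k+1}-g\|^2$ then have upper limit at most $\|g-f^\star\|_\infty^2$. Since $\mathscr H_K$ is dense in $C(\mathscr X)$,
$$\lambda_k\big(\|m_k\|^2+\|m_{k+1}\|^2\big)\to0,\qquad\min J_k\to0 .$$

For $f\in\mathscr H_K$ we have $\|(f-f^\star)^2\|_{C^s}\le C(1+\|f\|^2)$. So (E) gives
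$$J_{k+1}(m_{k+1})\le J_k(m_{k+1})+C'a_k\lambda_k^2\big(1+\|m_{k+1}\|^2\big).$$
With (5), this yields $J_{k+1}(m_{k+1})\le(1-a_k\lambda_k)J_k(m_k)+o(a_k\lambda_k)$, and hence $J_k(m_k)\to0$. Under Condition 2, the same drift estimate gives $\|m_k-f^\star\|_\gamma^2\le(h+1)J_k(m_k)+o(1)$. Lemma 2 completes the proof. ∎

**Proof of Theorem 3.** Since (3) forgets its initial value, take $m_0=0$, and write $m_k[u]$ for the mean when the target is $u$. Let $R_k(u)$ be the supremum, over the admissible streams, of $\|m_k[u]-u\|_\infty$ in case (a) and of $\|m_k[u]-u\|_{\rho_k}$ in case (b). Each $R_k$ is a continuous seminorm on $C(\mathscr X)$. We claim that for $u\in\mathscr H_K$,
$$R_k(u)\le\kappa\|u\|,\qquad R_k(u)\to0 . \tag{12}$$

The bound follows from (11). In case (a) the limit was proved in Theorem 1(i). In case (b), fix $t>0$, and for large $k$ choose $\ell$ with $t\le\sum_{j=\ell}^{k-1}a_j\le t+1$. Summing (6) with $g=u$ shows that some $j\in[\ell,k)$ satisfies
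$$J_j(m_{j+1})\le\|u\|^2\big(1+(t+1)\lambda_\ell\big)/t .$$
By (5) and the drift bound, $J_k(m_k)$ exceeds this by at most $\kappa^2\|u\|^2(t+1)\sup_{i\ge\ell}\theta_i$. Letting $k\to\infty$ and then $t\to\infty$ proves (12).

Let $x_1,x_2,\dots$ be distinct and dense in $\mathscr X^\circ$, and let $\psi_n$ be the Gram-Schmidt orthonormalization of the vectors $K_{x_n}$. Then $\psi_n$ vanishes at $x_1,\dots,x_{n-1}$. Also $\psi_n\to0$ weakly, and hence uniformly, because $\{K_x:x\in\mathscr X\}$ is compact. Using (12), we can inductively choose increasing indices $n_j$ and $k_j$ such that
$$\|\psi_{n_j}\|_\infty\le2^{-j},\qquad R_k(\psi_{n_j})\le2^{-j}\quad\text{for }k\notin[k_j,k_{j+1}).$$

Put $f^\star=\sum_jj^{-1/2}\psi_{n_j}\in C(\mathscr X)$. Its interpolant at $x_1,\dots,x_n$ has squared norm $\sum_{j:\,n_j\le n}1/j$, so $f^\star\notin\mathscr H_K$ by (1). On the other hand,
$$R_k(f^\star)\le\sum_jj^{-1/2}R_k(\psi_{n_j}).$$
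The one term with $k\in[k_j,k_{j+1})$ is at most $\kappa j^{-1/2}$, and this $j$ tends to infinity with $k$. The sum of the other terms tends to zero by dominated convergence. Hence $R_k(f^\star)\to0$, and Lemma 2 completes the proof. ∎

## V. Conclusion

For $C^2$, $C^1$-universal kernels on a cube, with independent inputs and the tuning of [1], the continuous targets that the online regularized algorithm learns from all persistently exciting streams are exactly the elements of the RKHS. Every other continuous target admits an asymptotically stationary stream, with drift $o(a(k))$, on which the iterates are dense in $L^2$. A drift of order $a(k)\lambda^2(k)$ rules this out for Hölder targets. We have not determined the critical drift between these two orders for an individual target.
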